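# Feature Heterogeneity Removes Bad Local Minima: Local-Global Update Mixing Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning usually treats differences between the clients' feature distributions as an obstacle. We prove that they can make the training landscape of a neural network benign. Take any sub-Gaussian population in $\mathbb R^d$ with arbitrary bounded labels, and divide it among clients according to a noisy copy of the input, at any constant noise level. The clients train a regularized two-layer sinusoidal network of constant width by mixing local and global updates. With $O(d)$ samples in total, every approximate second-order stationary point below a fixed objective level has nearly optimal test risk. The benchmark is the best personalized two-layer network of bounded norm, with any width and any Lipschitz activations. Update mixing converges to such a point, and a perturbed version finds one in polynomially many rounds.

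We also determine which mixing ratios give this landscape. For Gaussian inputs and $n\ll d$ samples per client, the ratio must be positive and at most of order $n/d$. With the same population divided identically among clients, no statistical query algorithm achieves the guarantee at a fixed polynomial cost. Our constants are independent of the dimension but very large.

## 1 Introduction

Personalized federated learning (PFL) trains one model per client with the help of all clients' data. A common difficulty is feature heterogeneity: hospitals may use the same diagnostic criteria while their images look different.

Jiang et al. (2024) address this with LG-Mix. Each client adds to its model a fraction $\lambda$ of its own update and a fraction $1-\lambda$ of the average update. The ratio is computed from the trace of a last-layer feature matrix, which stands in for the neural tangent kernel (NTK). Their analysis concerns very wide networks whose features barely move. It leaves two questions open. What does personalization gain from heterogeneous features when the features must be learned? Which ratios secure that gain?

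In this paper, we show that the gain is computational. Bounded-norm two-layer networks are statistically easy to learn (Bach, 2017), but their training objectives have bad local minima (Safran and Shamir, 2018). Agnostic learning of even one neuron is hard under Gaussian inputs (Diakonikolas et al., 2021). Our results are as follows.

1. **A benign landscape.** With heterogeneous features and personalized heads, all second-order stationary points below a fixed objective level have nearly optimal test risk (Theorem 1). We assume no teacher network, low-dimensional structure, task diversity condition or Gaussian inputs.
2. **Convergence.** Update mixing reaches these points while training both layers simultaneously (Theorem 2).
3. **The mixing ratio.** The relevant trace is that of the input second-moment matrix. For Gaussian inputs we identify the critical ratio up to constants. Positive personalization, heterogeneity and feature learning are each needed (Theorem 3).

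## 2 Related Works

**Personalization in Federated Learning.** Mixing gradients is preconditioned descent for a multi-task penalty (Evgeniou and Pontil, 2004; Wang et al., 2018). We use this observation in Proposition 1. The closest feature learning result is by Collins et al. (2024), who show that task-specific heads let one gradient step recover a shared subspace. They assume Gaussian inputs, low-dimensional labels and diverse tasks, and use at least order $d^2$ samples.

**Learning from Perturbed Distributions.** Random biases and correlated examples are known to make some hard Boolean classes learnable (Kalai et al., 2009; Bshouty et al., 2005). Cornacchia et al. (2025) show that one random shift makes Gaussian single-index models and Boolean juntas learnable by staged algorithms. They use analyticity in the shift, as does our Lemma 4. Diakonikolas et al. (2024) learn Gaussian multi-index models agnostically from chosen queries. We use passive samples from many perturbed distributions, allow a general population, and control the landscape itself. Our clients are the Gaussian-channel posteriors of stochastic localization (Eldan, 2013).

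**Landscapes of Two-Layer Networks.** Benign landscapes are known for quadratic activations (Du and Lee, 2018) and for specially designed losses with a Gaussian teacher model (Ge et al., 2018). Bai and Lee (2020) show that second-order stationary points of wide randomized networks compete with a quadratic approximation of the network. Our benchmark is the full bounded-norm class, and our width does not grow with the dimension or sample size. Our last step uses the residual-correlation condition known as multiaccuracy (Hébert-Johnson et al., 2018).

## 3 Update Mixing with Learned Features

We describe the clients, then the training objective, and then the algorithm.

### 3.1 Heterogeneous Clients

Let $P$ be a distribution of triples $(\vartheta,x,y)$ with $x\in\mathbb R^d$ and $y\in[-1,1]$. The optional type $\vartheta$ takes values in a standard Borel space and carries any additional heterogeneity, such as different labeling rules. We assume

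$$\mathbb E\exp\big((u^\top x)^2/4\big)\le2\quad\text{for every unit vector }u,\tag{1}$$

and write $\Sigma=\mathbb E\,xx^\top$.

Fix $\sigma>0$ and draw $z\sim\mathcal N(0,I_d)$ independently. The *site* of an example is $o=(\vartheta,\xi)$, where $\xi=x+\sigma z$. The distribution at that site is

$$P_o(dx,dy)\ \propto\ e^{-\|x-\xi\|^2/2\sigma^2}\,P(dx,dy\mid\vartheta).$$

Each of $N$ clients receives an independent site $o_c$ and $n$ independent samples from $P_{o_c}$. Sites are not observed. We write $\mathbb E_o$ for expectation under $P_o$, $\hat{\mathbb E}_c$ for the empirical mean of client $c$, and $\operatorname{avg}=\frac1N\sum_c$.

The pooled distribution does not depend on $\sigma$. Without types, all clients share one labeling rule, and $\sigma=\infty$ gives identically distributed clients. For standard Gaussian inputs, client $c$ has inputs $\mathcal N(\mu_c,(1-\rho)I)$, where $\mu_c\sim\mathcal N(0,\rho I)$ and $\rho=1/(1+\sigma^2)$.

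Our benchmark consists of all finite sums

$$F(o,x)=\sum_j b_j(o)\,\varphi_j(u_j^\top x),\qquad \sum_j\|b_j\|_{L^2}\le B,$$

where $\|u_j\|=1$, each $\varphi_j$ is 1-Lipschitz, and $|\varphi_j(0)|\le1$. Let $\mathrm{OPT}_B$ be the infimum of $\mathbb E(y-F(o,x))^2$ over this class. The class includes ReLU networks of any width with a shared first layer and personal output weights.

### 3.2 The Mixing Objective

Client $c$ holds $\theta_c=(W_c,a_c)\in\mathbb R^{m\times d}\times\mathbb R^{2m}$. It predicts $f_c(x)=\langle a_c,h_{W_c}(x)\rangle$, where

$$h_W(x)=m^{-1/2}\big(\cos w_j^\top x,\ \sin w_j^\top x\big)_{j\le m}.$$

Its training loss is $L_c=\frac12\hat{\mathbb E}_c(y-f_c)^2$. The personalized test risk is $R(\theta)=\operatorname{avg}\mathbb E_{o_c}(y-f_c)^2$.

We decay the first layer with strength $\beta\ge1$. We decay the heads with a strength $\alpha$ that falls as they grow. For $0<\kappa\le1/2$, define

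$$S=\kappa^{-2}+\operatorname{avg}\|a_c\|^2,\qquad \Lambda(S)=\kappa\log\frac{\log S}{\log\kappa^{-2}},\qquad \alpha=\Lambda'(S)=\frac{\kappa}{S\log S}.\tag{2}$$

With $\bar W=\operatorname{avg}W_c$ and $\lambda\in(0,1]$, the objective is

$$\mathcal L(\theta)=\operatorname{avg}L_c+\frac12\Lambda(S)+\frac{\beta}{2m}\Big(\|\bar W\|_F^2+\frac1\lambda\operatorname{avg}\|W_c-\bar W\|_F^2\Big).\tag{3}$$

### 3.3 Algorithm Implementation

**Algorithm 1: LG-Mix with weight decay.** Each round has three steps.

1. The server computes $\alpha$ from (2).
2. Client $c$ computes $\Delta\theta_c=-\eta\,(\nabla_{W_c}L_c,\ \nabla_{a_c}L_c+\alpha a_c)$.
3. Client $c$ sets
$$\theta_c\leftarrow\big((1-\eta\beta/m)W_c,\ a_c\big)+\lambda\,\Delta\theta_c+(1-\lambda)\operatorname{avg}\Delta\theta .$$

**Proposition 1.** *Let $\Phi=N\mathcal L$, and let $M=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/N$ act on the client index. Algorithm 1 is the iteration $\theta\leftarrow\theta-\eta M\nabla\Phi(\theta)$.*

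*Proof.* The first-layer penalty in $\Phi$ is $\frac\beta{2m}\langle W,M^{-1}W\rangle$. Multiplying its gradient by $M$ gives $\beta W/m$. The head penalty has gradient $\alpha a_c$. ∎

## 4 Convergence Analysis

We call $\theta$ **$\nu$-stationary** if

$$\mathcal L(\theta)\le1,\qquad\|\nabla\Phi(\theta)\|\le\nu,\qquad\nabla^2\Phi(\theta)\succeq-\nu I.$$

Since $\mathcal L(0)\le1/2$, descent from a small initialization always meets the first condition.

**Theorem 1 (Landscape).** *For all $\sigma,B>0$ and $\varepsilon\in(0,1)$, there are $\beta$, $\kappa\le\varepsilon$, $m$ and $C$, depending only on $(\sigma,B,\varepsilon)$, with the following property. Let $P$ satisfy (1), let $n\ge C$ and $\lambda\in(0,1]$, and suppose one of these conditions holds:*

- *(I) $N\ge Cd$ and $\lambda\operatorname{tr}\Sigma\le1/C$.*
- *(II) $x\sim\mathcal N(0,I_d)$ independently of $\vartheta$, $N\ge C$, $Nn\ge Cd$, and $\lambda\le\min\{1,n/d\}/C$.*

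*Then, with probability at least $1-\varepsilon$, every $(1/C)$-stationary point satisfies*

$$R(\theta)\le\mathrm{OPT}_B+\varepsilon.$$

*Proof Sketch:* First-order stationarity makes each client's residual nearly orthogonal to its features. Moving a neuron and its personal output weights together shows that the residual is also nearly orthogonal to the features multiplied by $u^\top x$. Multiplication by $u^\top x$ describes the first-order change in $P_o$ when the site moves along $u$. Neighboring sites therefore make nearly the same predictions, so a site's residual has mean nearly zero at its neighbors too. Analytic continuation in the displacement makes the residual nearly orthogonal to every Lipschitz function of $u^\top x$. Appendix B gives the full proof.

**Theorem 2 (Convergence).** *Fix the constants above and a dataset. Let $X$ be one plus the largest input norm.*

- *(a) Suppose the initialization has a density supported in $\{\mathcal L\le1\}$. For every positive $\eta\le1/\mathrm{poly}(N,X)$, Algorithm 1 converges almost surely to a $0$-stationary point.*
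- *(b) Start from zero and add the random perturbations and stopping rule of Jin et al. (2017). With probability $1-\delta$, the algorithm returns a $(1/C)$-stationary point in $\mathrm{poly}(N,d,X,1/\lambda,\log(1/\delta))$ rounds.*

**Discussion on the convergence result.** Both cases of Theorem 1 allow $O(d)$ samples in total. Case (I) needs only a constant number per client, while case (II) also permits a constant number of clients. In the Gaussian case, sites may explain an arbitrarily small constant fraction $\rho$ of the input variance.

The first layer's contribution to the NTK diagonal is proportional to $\|x\|^2$. This is why $\operatorname{tr}\Sigma$ limits the ratio. A last-layer approximation omits this contribution. In our network $\|h_W(x)\|=1$, so the rule of Jiang et al. (2024) always returns $\lambda=1/2$. The next section shows that this is too large for (3) when $n\ll d$.

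## 5 Analytical Studies

We now remove each ingredient of Theorem 1, using one family of populations.

Fix $\sigma\ge1$ and a positive multiple $k$ of 4. Choose $\varphi(t)=\sum_{j=1}^{k+1}c_j\cos(jt)$, with $\sum_j|c_j|=1$, orthogonal under $\mathcal N(0,1)$ to all polynomials of degree below $k$. This is possible because there are only $k$ linear constraints. Let $V>0$ be its Gaussian second moment.

Let $x\sim\mathcal N(0,I_d)$, and let $y\in\{\pm1\}$ have conditional mean $\varphi(u^\top x)$ for a unit vector $u$. There are no types. For $B=k+1$, we have $\mathrm{OPT}_B=1-V$.

**Theorem 3 (Necessity).** *There is $C'$, depending only on $(k,\varphi,\beta,\kappa,m)$, such that the following hold.*

- *(a) **Large ratios.** If $\lambda\ge C'n/d$ and $N\ge C'$, then with probability at least $0.9$, every global minimizer of $\mathcal L$ has $R\ge\mathrm{OPT}_B+V/2-4\kappa$.*
- *(b) **Ratio zero.** Restrict $\mathcal L$ to $\theta_1=\dots=\theta_N$, the objective followed when $\lambda=0$ from a common initialization. If $N\ge C'd$, then with probability at least $0.9$, it has a strict local minimum with $\mathcal L\le1$ and $R\ge\mathrm{OPT}_B+V/2$.*
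- *(c) **Identical clients.** Let $u$ be uniformly random. Consider an algorithm making $q$ statistical queries to $P$, of tolerance $\tau\le V/4$. For some valid oracle, it attains risk below $\mathrm{OPT}_B+V/2$ on $P$ with probability at most $(q+1)\tau^{-2}(k/d)^{k/2}$.*
- *(d) **Fixed features.** Let $u$ be uniformly random. Suppose each $f_c$ lies in a space of dimension $p$ determined by the sites and training inputs. Then $\mathbb ER\ge\mathrm{OPT}_B+V/2-p\,(k/d)^{k/4}$.*

A statistical query returns the mean of a $[-1,1]$-valued function to within the tolerance. Part (d) covers update mixing in the linearized NTK model with any ratios, since there $p\le Nn+1$.

Take $\varepsilon<V/10$. For $n\ll d$, Theorem 1(II) and part (a) place the critical ratio at

$$\lambda\asymp n/\operatorname{tr}\Sigma .$$

Because $k$ is arbitrary, parts (c) and (d) exclude every fixed polynomial cost.

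## 6 Conclusion

Feature heterogeneity and personalization together give a two-layer network a landscape on which local search competes with all bounded-norm two-layer networks. The total sample size is linear in the dimension. The mixing ratio must let heads respond to their sites while preventing first layers from memorizing local samples.

## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- Y. Bai, J. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. *ICLR*, 2020.
- N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio. Learning DNF from random walks. *JCSS*, 2005.
- L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. *ICML*, 2024.
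- E. Cornacchia, D. Mikulincer, E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443, 2025.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. *FOCS*, 2024.
- I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.
- S. Du, J. Lee. On the power of over-parametrization in neural networks with quadratic activation. *ICML*, 2018.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- T. Evgeniou, M. Pontil. Regularized multi-task learning. *KDD*, 2004.
- R. Ge, J. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. *ICLR*, 2018.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
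- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- M. Jiang, A. Le, X. Li, Q. Dou. Heterogeneous personalized federated learning by local-global updates mixing via convergence rate. *ICLR*, 2024.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.
- B. Szörényi. Characterizing statistical query learning: Simplified notions and proofs. *ALT*, 2009.
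- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- W. Wang, J. Wang, M. Kolar, N. Srebro. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830, 2018.

## Appendix A Notation

| Notation | Description |
|---|---|
| $N,n,d,m$ | clients, samples per client, input dimension, width |
| $u,t$ | a unit vector and the projection $t=u^\top x$ |
| $\hat P_c,P_{o_c}$ | empirical and population distributions of client $c$ |
| $a_c,a_o$ | a trained head and a population ridge head |
| $\psi_1,\psi_2$ | sub-exponential and sub-Gaussian norms |

## Appendix B Global Landscape

### B.1 Formulation

We use $\|h_W(x)\|=1$ and $\|h_W(x)-h_{W'}(x)\|\le\|(W-W')x\|/\sqrt m$ throughout.

All terms of (3) are nonnegative. Thus $\mathcal L\le1$ gives $\log S\le e^{2/\kappa}\log\kappa^{-2}$ and

$$\alpha_{\min}\le\alpha\le\kappa,\qquad \|\bar W\|_F^2\le\frac{2m}\beta,\qquad \operatorname{avg}\|W_c-\bar W\|_F^2\le\frac{2m\lambda}\beta,\tag{4}$$

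where $\alpha_{\min}>0$ depends only on $\kappa$. We always take $m\ge8/\alpha_{\min}$.

For given $(W,\alpha)$, write $h=h_W(x)$ and define

$$a_o=\arg\min_a\ \mathbb E_o(y-\langle a,h\rangle)^2+\alpha\|a\|^2,$$

$$f_o=\langle a_o,h\rangle,\qquad r=y-f_o,\qquad v_o=\mathbb E_o[r\,(t-\mathbb E_ot)\,h].$$

The normal equations and comparison with $a=0$ give

$$\mathbb E_o[rh]=\alpha a_o,\qquad \mathbb E_or^2+\alpha\|a_o\|^2\le1.\tag{5}$$

At a point $\theta$, these objects use $W=\bar W$ and the value of $\alpha$ in (2). Their expectations are over a fresh site and sample, with $\theta$ fixed.

### B.2 Useful Lemmas

The first lemma extracts the information in the Hessian. Put $r_c=y-f_c$ and $\hat v_c=\hat{\mathbb E}_c[r_c(t-\mathbb E_{o_c}t)h_{W_c}]$.

**Lemma 1.** *Let $\theta$ be $\nu$-stationary with $\nu\le1/m$. Each $a_c$ is within $\nu/\alpha$ of the empirical ridge head for $(W_c,\alpha)$, and $\|a_c\|\le2/\sqrt\alpha$. If $\operatorname{avg}\hat{\mathbb E}_ct^2\le5$ and $\operatorname{avg}\mathbb E_{o_c}t^2\le5$, then*

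$$\operatorname{avg}\|\hat v_c\|^2\le(4\beta+119)\alpha.$$

*Proof.* The gradient condition says $\|\alpha a_c-\hat{\mathbb E}_c[r_ch_{W_c}]\|\le\nu$. The ridge objective with coefficient $\alpha$ held fixed is strongly convex, which gives the distance bound. Its minimizer has norm at most $\alpha^{-1/2}$. Since $\nu\le\alpha/8$, we get $\|a_c\|\le2/\sqrt\alpha$ and $\|\hat{\mathbb E}_c[r_ch_{W_c}]\|\le3\sqrt\alpha$.

Choose any $b_1,\dots,b_N\in\mathbb R^{2m}$. A subscript $j$ denotes the two coordinates of neuron $j$, and $J$ denotes rotation by $\pi/2$. For one $j$, move all clients along the line

$$w_{cj}+su,\qquad a_{cj}+sJb_{cj}.$$

The feature pair $h_{cj}$ becomes $e^{stJ}h_{cj}$. At $s=0$,

$$f_c'=\langle Jb_{cj},h_{cj}\rangle+t\langle a_{cj},Jh_{cj}\rangle,\qquad f_c''=2t\langle b_{cj},h_{cj}\rangle-t^2\langle a_{cj},h_{cj}\rangle.$$

The loss has second derivative $\hat{\mathbb E}_c[(f_c')^2-r_cf_c'']$. The first-layer penalty has second derivative $\beta/m$. By concavity of $\Lambda$, that of the head penalty is at most $\alpha\operatorname{avg}\|b_{cj}\|^2$. Stationarity gives $\mathcal L''\ge-\nu(1+\operatorname{avg}\|b_{cj}\|^2)$.

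Sum these inequalities over the $m$ lines. We have

$$\sum_j(f_c')^2\le\frac2m\big(\|b_c\|^2+t^2\|a_c\|^2\big)\le\frac\alpha4\|b_c\|^2+t^2.$$

Also $r_cf_c=(y-f_c)f_c\le1/4$, so

$$-\sum_jr_cf_c''\le-2r_ct\langle b_c,h_{W_c}\rangle+t^2/4.$$

Writing $p_c=\hat{\mathbb E}_c[r_c\,t\,h_{W_c}]$, we obtain

$$\operatorname{avg}\big(2\langle b_c,p_c\rangle-2\alpha\|b_c\|^2\big)\le\tfrac54\cdot5+\beta+1.$$

The choice $b_c=p_c/(2\alpha)$ gives $\operatorname{avg}\|p_c\|^2\le(2\beta+14.5)\alpha$. Finally, $\|\hat v_c\|^2\le2\|p_c\|^2+18\alpha\,\mathbb E_{o_c}t^2$. ∎

The second lemma transfers this information to the population.

**Lemma 2.** *Fix $\beta,\kappa,m$ and $\delta\in(0,1)$, and put $A=4\beta+121$. There is $C$ such that the following holds under the hypotheses of Theorem 1. For each fixed $u$, with probability at least $1-\delta$, every $(1/C)$-stationary point satisfies*

$$\mathbb E\|a_o\|^2\le S,\qquad\mathbb E\|v_o\|^2\le A\alpha,\qquad R(\theta)\le\mathbb Er^2+\delta.$$

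*Proof.* Here $\lesssim$ hides factors depending on $(\beta,\kappa,m,\delta)$. A quantity is *negligible* if it has a bound depending only on these constants and $C$ that tends to zero as $C\to\infty$.

**Step 1: moment matrices.** Put $\tilde x=x-\mathbb E_ox$ and $\tilde t=u^\top\tilde x$. For fixed $(W,o)$, the vector $h_W(\tilde x)$ is a fixed rotation of $h_W(x)$. Rotating the head too preserves the residual and the norms of $a$ and $v$. Within this proof we may therefore use $h=h_W(\tilde x)$.

For $Q\in\{\hat P_c,P_{o_c}\}$, define $Z(Q,W)=(Z^0,Z^1)$ by

$$Z^i=\mathbb E_Q\big[\tilde t^{\,i}\,(y,h)(y,h)^\top\big].$$

Consider $\alpha\in[\alpha_{\min},1]$ and heads of norm at most $2/\sqrt{\alpha_{\min}}$. The ridge head is Lipschitz in $(Z^0,\alpha)$, by the resolvent identity. The risk is Lipschitz in $(Z^0,a)$. The vector $v$ consists of the last $2m$ coordinates of $Z^1(1,-a)$. Thus

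$$\|v-v'\|\lesssim\|Z^1-Z'^1\|+\|Z'^1\|\,\|a-a'\|,\qquad\|Z^1\|\le2\mathbb E_Q|\tilde t|,\tag{6}$$

$$\|Z(Q,W)-Z(Q,W')\|\lesssim\mathbb E_Q\big[(1+|\tilde t|)\,\|h_W-h_{W'}\|\big].\tag{7}$$

**Step 2: uniform estimates.** Let $K=32/\alpha_{\min}$. Let $Y(o)$ be any of $\|a_o\|^2$, $\mathbb E_or^2$ and $\min\{\|v_o\|^2,K\}$. Put

$$\Gamma_c=\|\hat{\mathbb E}_c\tilde x\tilde x^\top\|_{\rm op}+\|\mathbb E_{o_c}\tilde x\tilde x^\top\|_{\rm op}.$$

We claim that the following have negligible expectations over the training data:

$$\sup_W\operatorname{avg}\|Z(\hat P_c,W)-Z(P_{o_c},W)\|,\qquad \sup_{W,\alpha}|\operatorname{avg}Y(o_c)-\mathbb EY(o)|,\qquad\lambda\operatorname{avg}\Gamma_c.\tag{8}$$

The suprema are over $\|W\|_F^2\le2m/\beta$ and $\alpha\in[\alpha_{\min},1]$.

We use a standard chaining bound. Consider $q$ independent continuous processes on a bounded subset of a $p$-dimensional normed space, with $q\ge p$. Suppose their values have $\psi_1$-norm $\lesssim1$ and their increments have $\psi_1$-norm $\lesssim$ the distance. Then the expected supremum of the absolute centered average is $\lesssim\sqrt{p/q}$. Indeed, a net at scale $2^{-j}$ has logarithmic size $\lesssim p(j+1)$. By Bernstein's inequality (Vershynin, 2018), that scale contributes $\lesssim2^{-j}(j+1)\sqrt{p/q}$, which is summable.

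*Case (I).* By (1), $\tilde t$ has $\psi_2$-norm $\lesssim1$, and $\|(W-W')\tilde x\|$ has $\psi_2$-norm $\lesssim\|W-W'\|_F$. Conditional expectations and averages do not increase these norms. A product of two sub-Gaussian variables is sub-exponential.

By (6) and (7), the chaining bound applies to the per-client processes in the first two expressions of (8), with $q=N$ and $p\le md+1$. The first process has mean $\lesssim n^{-1/2}$, by its conditional variance. Both expectations are therefore $\lesssim n^{-1/2}+\sqrt{d/N}$. For the third, $\mathbb E\Gamma_c\le2\operatorname{tr}\Sigma$.

*Case (II).* Now $\tilde x\sim\mathcal N(0,(1-\rho)I)$ independently of $o$. The Gaussian covariance bound gives $\mathbb E\Gamma_c\lesssim1+d/n$ (Vershynin, 2018).

For the first expression, condition on the sites. Write each norm as a supremum of inner products with $\Theta_c$ in the unit ball. This gives $Nn$ independent processes indexed by $(W,\Theta_1,\dots,\Theta_N)$. Equip the index with the maximum of its block norms. Its dimension is $\lesssim d+N$, so chaining gives $\lesssim\sqrt{d/(Nn)+1/n}$.

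For the second expression, let $y_o(\cdot)=\mathbb E[y\mid o,\tilde x=\cdot]$, an element of the unit ball of Gaussian $L^2$. The Hilbert space vector

$$T_o=(1,\ \mathbb E_oy^2,\ \mathbb E_o[y^2\tilde t],\ y_o)$$

has norm at most 2. Every entry of $(Z(P_o,W),\alpha)$ is an inner product of $T_o$ with a vector of norm at most 1 that does not depend on $o$. Each such class has Rademacher complexity at most $2/\sqrt N$.

Here $Z^1$ is bounded, so $Y$ is Lipschitz in these finitely many entries. Vector contraction (Maurer, 2016) bounds the Rademacher complexity of an $L$-Lipschitz composition by $\sqrt2L$ times the sum of the coordinate complexities. Symmetrization then gives $\lesssim N^{-1/2}$. This proves the claim.

**Step 3: stationary points.** Assumption (1) gives $\mathbb Et^2\le4$ and $\mathbb Et^4\le32$. By the Markov and Chebyshev inequalities, with probability $1-\delta$ all quantities in (8) are negligible and both moment conditions of Lemma 1 hold.

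On this event, take a stationary point. For either choice of $Q_c$,

$$\operatorname{avg}\mathbb E_{Q_c}\|h_{W_c}-h_{\bar W}\|^2\le2\operatorname{avg}\Big(\|W_c-\bar W\|_F\sqrt{\Gamma_c/m}\Big)\lesssim\sqrt{\lambda\operatorname{avg}\Gamma_c}.$$

By (7), (8) and Cauchy–Schwarz, both $Z(\hat P_c,W_c)$ and $Z(P_{o_c},W_c)$ are at negligible average distance from $Z(P_{o_c},\bar W)$.

Lemma 1 now makes $\operatorname{avg}\|a_c-a_{o_c}\|$ negligible. The heads are bounded, so the mean square is negligible too. By (6), so is $\operatorname{avg}\|\hat v_c-v_{o_c}\|$.

Applying (8) to the first two choices of $Y$ proves the first and third conclusions, since $S\ge\operatorname{avg}\|a_c\|^2+4$. For large $C$, the third choice gives

$$\mathbb E\min\{\|v_o\|^2,K\}\le(4\beta+120)\alpha.$$

By (5), $\|v_o\|^2\le\mathbb E_ot^2$. Removing the truncation therefore costs at most $\mathbb Et^4/K\le\alpha$. ∎

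The third lemma is the central step. Define

$$o_s=(\vartheta,\xi+s\sigma u),\qquad g=u^\top z=\frac{u^\top\xi-t}{\sigma},\qquad\ell_s=e^{sg-s^2/2}.$$

The variable $g$ is standard normal. Shifting $z$ gives, for real $s$,

$$\mathbb E\,\Xi(o_s,x,y)=\mathbb E[\ell_s\,\Xi(o,x,y)],\qquad\mathbb E\ell_s^2=e^{s^2},\tag{9}$$

whenever the expectations exist.

**Lemma 3 (Neighboring sites agree).** *Let $S\ge\kappa^{-2}$ and $\alpha=\kappa/(S\log S)$. Suppose $\mathbb E\|a_o\|^2\le S$ and $\mathbb E\|v_o\|^2\le A\alpha$. Put $C_1=\sqrt8\,(4+3\sqrt A/\sigma)$. Then, for $|s|\le1$,*

$$\mathbb E|f_{o_s}(x)-f_o(x)|\le7\sqrt{C_1}\,\kappa^{1/4}.$$

*Proof.* Let $G=\sqrt{8\log S}$. Since $1/\alpha\le S^2$, both $\Pr(|g|>G)$ and $\mathbb E[|g|;|g|>G]$ are at most $S^{-4}\le\alpha^2$.

Write $\Delta_s=a_{o_s}-a_o$ and $\pi_s=\langle\Delta_s,h\rangle$. Define

$$q_s=\tfrac12(y-f_{o_s}(x))^2+\tfrac\alpha2\|a_{o_s}\|^2,\qquad \Pi_s=\tfrac12\pi_s^2+\tfrac\alpha2\|\Delta_s\|^2.$$

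By (5), $0\le\Pi_s\le4/\alpha$. Expanding the squares gives

$$q_s-q_0=\Pi_s+\langle\Delta_s,\alpha a_o-rh\rangle.$$

The last term has conditional mean zero given $o$. Hence

$$D(s):=\mathbb E(q_s-q_0)=\mathbb E\Pi_s\ge0.$$

By (9), $\mathbb Eq_s=\mathbb E[\ell_sq_0]$. Since $q_0$ is bounded, $D$ is smooth and

$$D'(s)=\mathbb E[(g-s)\ell_sq_0]=\mathbb E[gq_s].$$

Zero minimizes $D$, so $\mathbb E[gq_0]=0$. Subtract this identity. In the resulting linear term, the part $u^\top\xi/\sigma$ of $g$ is determined by $o$ and contributes nothing. Therefore

$$D'(s)=\mathbb E[g\Pi_s]+\sigma^{-1}\mathbb E\langle\Delta_s,v_o\rangle.\tag{10}$$

Let $|s|\le1/G$. Splitting at $|g|=G$ gives

$$\mathbb E[|g|\Pi_s]\le GD(s)+4\alpha,\qquad \mathbb E\|a_{o_s}\|^2=\mathbb E[\ell_s\|a_o\|^2]\le eS+\sqrt e\le4S.$$

The tail in the second bound uses $\|a_o\|^2\le1/\alpha$ and Cauchy–Schwarz. Thus $\|\Delta_s\|_{L^2}\le3\sqrt S$. Since $\alpha\le\sqrt{\alpha S}=\sqrt{8\kappa}/G$, equation (10) yields

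$$|D'(s)|\le GD(s)+C_1\sqrt\kappa/G.$$

Grönwall's inequality gives $D(s)\le2C_1\sqrt\kappa/G^2$. Hence $\|\pi_s\|_{L^2}\le2\sqrt{C_1}\,\kappa^{1/4}/G$.

For $|s|\le1$, divide the shift into $\lceil G\rceil\le2G$ equal steps $\tau$. By (9), each step satisfies

$$\mathbb E|f_{o_{(j+1)\tau}}(x)-f_{o_{j\tau}}(x)|=\mathbb E[\ell_{j\tau}|\pi_\tau|]\le\sqrt e\,\|\pi_\tau\|_{L^2}.$$

Summing proves the lemma. ∎

The last lemma converts agreement between sites into orthogonality to neurons.

**Lemma 4.** *For all $\sigma,\varepsilon'>0$, there is $\gamma\in(0,1]$ with the following property. Suppose $\mathbb E|\mathbb E_or|\le\gamma$ and $\mathbb E|f_{o_s}(x)-f_o(x)|\le\gamma$ for all $|s|\le1$. Then every 1-Lipschitz $\varphi$ with $|\varphi(0)|\le1$ satisfies*

$$\|\mathbb E_o[r\varphi(t)]\|_{L^2}\le\varepsilon'.$$

*Proof.* For complex measurable $\zeta$ with $|\zeta|\le1$, let $H(s)=\mathbb E[\ell_s\zeta(o)r]$. This function is entire, and Cauchy–Schwarz gives $|H(s)|\le e^{|s|^2/2}$. For real $|s|\le1$, (9) gives

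$$|H(s)|=\big|\mathbb E[\zeta(o_s)\mathbb E_or]-\mathbb E[\zeta(o_s)(f_{o_s}-f_o)]\big|\le2\gamma.$$

As $\gamma\to0$, entire functions with these two bounds tend to zero uniformly on every fixed disc. Otherwise, Montel's theorem would give a nonzero entire limit vanishing on $[-1,1]$.

Given $\Omega,\delta>0$, we may therefore choose $\gamma$ so that $|H(-i\omega\sigma)|\le\delta$ for all $|\omega|\le\Omega$. Now

$$\ell_{-i\omega\sigma}=e^{\omega^2\sigma^2/2}\,e^{-i\omega u^\top\xi}\,e^{i\omega t}.$$

Choosing $\zeta$ to cancel the phase at each site gives $\mathbb E|\mathbb E_o[re^{i\omega t}]|\le\delta$. The inner expectation has modulus at most 1, so its $L^2$ norm is at most $\sqrt\delta$.

For $K\ge1$, extend $\varphi|_{[-K,K]}$ by reflection to a $4K$-periodic function $\tilde\varphi$. It is 1-Lipschitz and bounded by $1+K$. Moreover,

$$|\varphi(t)-\tilde\varphi(t)|\le2(|t|-K)_+\le t^2/(2K),$$

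so the $L^2$ error is at most $3/K$. A Fejér mean of degree $p=p(K)$ approximates $\tilde\varphi$ uniformly within $1/K$. Its coefficients have modulus at most $1+K$, and its frequencies are at most $\Omega=\pi p/(2K)$. Using $\mathbb E_or^2\le1$,

$$\|\mathbb E_o[r\varphi(t)]\|_{L^2}\le4/K+(2p+1)(1+K)\sqrt\delta.$$

Choose $K$, then $\delta$, and then $\gamma$. ∎

### B.3 Proof of Theorem 1

We choose the constants in this order.

1. Take $\gamma$ from Lemma 4 with $\varepsilon'=\varepsilon/(16B)$.
2. Set $\beta=32/\gamma^2$. This fixes $A$ and $C_1$.
3. Take $\kappa\le\min\{\varepsilon,\gamma^2/4\}$ with $7\sqrt{C_1}\kappa^{1/4}\le\gamma$.
4. Take $m\ge8/\alpha_{\min}$.
5. Take $C$ from Lemma 2 with $\delta=\min\{\varepsilon/2,\varepsilon^2/(96B)\}$.

We first bound the mean residual. Let $\chi(x)=\langle h_{\bar W}(0),h_{\bar W}(x)\rangle=\frac1m\sum_j\cos\bar w_j^\top x$. By (4),

$$\mathbb E(1-\chi)^2\le2\mathbb E(1-\chi)\le4\|\bar W\|_F^2/m\le8/\beta.$$

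By (5), $|\mathbb E_o[r\chi]|\le\sqrt\alpha$. Hence $\mathbb E|\mathbb E_or|\le\sqrt\kappa+\sqrt{8/\beta}\le\gamma$.

Fix a benchmark $F=\sum_jb_j\varphi_j(u_j^\top x)$ with risk at most $\mathrm{OPT}_B+\varepsilon/4$. Call $j$ *good* if the event of Lemma 2 holds for $u_j$. By Markov's inequality, with probability $1-\varepsilon/2$, the other indices have total weight $\sum\|b_j\|_{L^2}\le2B\delta/\varepsilon$. Also require the event of Lemma 2 for one fixed direction. The total failure probability is at most $\varepsilon$.

Take any $(1/C)$-stationary point. For good $j$, Lemmas 3 and 4 give $\|\mathbb E_o[r\varphi_j(u_j^\top x)]\|_{L^2}\le\varepsilon'$. For every $j$, that norm is at most 3. Thus

$$|\mathbb E[rF]|\le B\varepsilon'+6B\delta/\varepsilon\le\varepsilon/8.$$

By (5), $\mathbb E[rf_o]=\alpha\mathbb E\|a_o\|^2\ge0$. Therefore

$$\mathbb E(y-F)^2\ge\mathbb Er^2+2\mathbb E[r(f_o-F)]\ge\mathbb Er^2-\varepsilon/4.$$

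Combining this with $R(\theta)\le\mathbb Er^2+\varepsilon/2$ proves the theorem. ∎

## Appendix C Proof of Theorem 2

In the coordinates $\theta'=M^{-1/2}\theta$, Algorithm 1 is gradient descent on $\Psi(\theta')=\Phi(M^{1/2}\theta')$. This function is real analytic and has compact sublevel sets.

Its first-layer penalty is $\frac\beta{2m}\|W'\|^2$, and $\|M^{1/2}\|=1$. On $\{\Psi\le3N\}$, both $\|W'\|$ and the head norms are $O(\sqrt N)$. The first three derivatives of $\Psi$ are therefore bounded there by $\mathrm{poly}(N,X)$.

Compose $\Psi$ with a smooth nondecreasing function that is the identity up to $2N$ and constant beyond $3N$. The resulting gradient and Hessian are globally $L$-Lipschitz, where $1\le L\le\mathrm{poly}(N,X)$. The trajectories below remain in $\{\Psi<2N\}$, so this modification does not affect them.

**(a)** With $\eta<1/L$, the objective decreases and the iterates are bounded. For an analytic objective, such a sequence converges to one critical point (Absil et al., 2005). The initial points converging to a critical point with a negative Hessian eigenvalue form a Lebesgue null set (Lee et al., 2019).

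**(b)** We use Theorem 3 of Jin et al. (2017). For $\tau\le L$, with probability $1-\delta$, perturbed gradient descent returns a point with gradient norm at most $\tau$ and Hessian at least $-\sqrt{L\tau}\,I$. It takes $O(L\Psi(0)\tau^{-2})$ steps, up to the fourth power of a logarithm of the parameters and dimension.

That algorithm raises the objective by less than 1 when it perturbs. It continues only if the subsequent steps go below the preceding value, and otherwise returns the preceding point. Its output therefore has value at most $\Psi(0)\le N/2$.

Take $\tau=(\lambda/C)^2/L$. Since $\|M^{-1}\|\le1/\lambda$, the output is $(1/C)$-stationary. A perturbation is implemented by mixing its client blocks with ratio $\sqrt\lambda$, and the stopping tests use only client averages. ∎

## Appendix D Proof of Theorem 3

Here $\rho\le1/2$. Let $\hat\varphi_j$ be the normalized Hermite coefficients of $\varphi$. Then

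$$\mathbb E\operatorname{Var}_o(y)=1-\sum_{j\ge k}\rho^j\hat\varphi_j^2\ge1-V/16.$$

For $N\ge C'$, Chebyshev's inequality gives, with probability $0.95$,

$$\operatorname{avg}\operatorname{Var}_{o_c}(y)\ge1-V/2=\mathrm{OPT}_B+V/2.\tag{11}$$

**(a)** The input matrix of a client has the law of $\Upsilon^{1/2}G$. Here $G$ is an $n\times d$ standard Gaussian matrix, and $\Upsilon=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top\succeq I/2$. Since $\lambda\le1$, we have $d\ge C'n\ge2n+4$. Proposition 10.4 of Halko et al. (2011) gives

$$\Pr\Big(\|G^\dagger\|\ge\frac{e\sqrt d}{d-n+1}\,s\Big)\le s^{-(d-n+1)}\qquad(s\ge1).$$

Hence $\mathbb E\|G^\dagger\|^2\le60/d$. The least-norm solution of $w_c^\top x_{ci}=\pi y_{ci}/2$, $i\le n$, therefore satisfies $\mathbb E\|w_c\|^2\le300n/d$.

Give all neurons of client $c$ the weight $w_c$, and choose the unit head representing $\sin w_c^\top x$. All training losses vanish. Put $S_0=\kappa^{-2}$. For large $C'$, Markov's inequality gives, with probability $0.95$,

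$$\min\mathcal L\le\tfrac12\Lambda(S_0+1)+\frac\beta{2\lambda}\operatorname{avg}\|w_c\|^2\le\tfrac12\Lambda(S_0+2)\le\kappa^3.$$

Every global minimizer then has $\operatorname{avg}\|a_c\|^2\le2$ and $\operatorname{avg}\|W_c\|_F^2/m\le2\kappa^3$. The Lipschitz constant of $f_c$ is at most $\|a_c\|\|W_c\|_F/\sqrt m$, whose average is at most $2\kappa^{3/2}$. By the Gaussian Poincaré inequality, this constant bounds the standard deviation of $f_c$. Finally,

$$\mathbb E_{o_c}(y-f_c)^2\ge\operatorname{Var}_{o_c}(y)-2\sqrt{\operatorname{Var}_{o_c}(f_c)}.$$

Averaging and using (11) proves (a).

**(b)** Let $\hat{\mathbb E}$ be the pooled empirical mean, and let $e=h_0(x)$, a constant unit vector. By continuity, some $b$ between $0$ and $\hat{\mathbb E}y$ satisfies $b+\Lambda'(S_0+b^2)b=\hat{\mathbb E}y$. The point $(W,a)=(0,be)$ is critical, because $\langle e_j,Je_j\rangle=0$.

We have $\mathbb Ey=0$ and $\mathbb E[yx]=0$. Hence $\hat{\mathbb E}y$ and $\hat{\mathbb E}[yx]$ have mean squared norms at most $1/N$ and $d/N$. The chaining bound in Lemma 2 gives $\|\hat{\mathbb E}xx^\top\|_{\rm op}\le2$ with high probability when $N\ge C'd$.

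On that event, direct differentiation shows that the Hessian is within $O(|b|+\|\hat{\mathbb E}[yx]\|)$ in operator norm of

$$\operatorname{diag}\big(\tfrac\beta mI,\ ee^\top+\Lambda'(S_0)I\big).$$

For large $C'$, it is positive definite and $\mathcal L\le1$ with probability $0.95$. The predictor is constant, so (11) proves (b).

Parts (c) and (d) use standard correlation arguments (Szörényi, 2009; Kamath et al., 2020). Suppose $|\langle F_u,F_{u'}\rangle|\le|u^\top u'|^j$ for an even $j$. Since $\mathbb E_{u'}|u^\top u'|^j\le(j/d)^{j/2}$, the Schur test gives

$$\mathbb E_u\langle f,F_u\rangle^2\le(j/d)^{j/2}\|f\|^2.\tag{12}$$

**(c)** The functions $F_u=\varphi(u^\top x)$ satisfy (12) with $j=k$. Fix the algorithm's randomness, and consider its run when all queries are answered as if $y$ were an independent sign.

For a query $Q$, the error of that answer is $\langle(Q(\cdot,1)-Q(\cdot,-1))/2,F_u\rangle$. By (12), it exceeds $\tau$ in absolute value with probability at most $\tau^{-2}(k/d)^{k/2}$. The same bound applies to the correlation of $F_u$ with the output, which we may clip to $[-1,1]$.

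Let the oracle give these answers whenever they are valid. Outside the $q+1$ exceptional events, the risk is at least $1-2\tau\ge1-V/2$.

**(d)** Condition on the sites and training inputs, which are independent of $u$. At one site write $x=\mu+\sqrt{1-\rho}\,z'$. Let $F_u$ be the part of $\varphi(u^\top x)$ of Hermite degree at least $k/2$ in $z'$. These functions satisfy (12) with $j=k/2$. Averaging over $\mu$, the Hermite addition formula gives

$$\mathbb E\|F_u\|^2=\sum_{j\ge k}\hat\varphi_j^2\Pr\big(\operatorname{Bin}(j,1-\rho)\ge k/2\big)\ge V/2.$$

The corresponding high-degree part of $f_c$ lies in a fixed space of dimension at most $p$. By (12), the projection of $F_u$ onto this space has expected squared norm at most $p(k/d)^{k/4}$. The expected excess risk is therefore at least $V/2-p(k/d)^{k/4}$. ∎

## Appendix E Discussions

Our results describe dependence on the dimension at fixed accuracy. The constants are impractical: the width alone is doubly exponential in $1/\kappa$.

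The proof uses the sinusoidal activation in Lemma 1 and the slowly growing head penalty in Lemma 3. It does not cover a trained ReLU network or ordinary head decay, although ReLU networks belong to the benchmark. We analyze one local step per round.

The guarantee concerns personalized models on their own sites, and makes no claim about the averaged network. Theorem 3(c) is a statistical query bound and does not cover every polynomial-time algorithm. It remains open whether a constant number of large clients suffices for all sub-Gaussian populations, as it does for Gaussian inputs.
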